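# The Exact Worst-Case Type I Error of Composed Permutation Schemes and Application to kNN-based Conditional Independence Testing

Claude

*Autonomous unpublished manuscript*

## Overview

The conditional independence test `mCMIkNN` of Huegle, Hagedorn, and Schlosser [7] builds each permuted sample by carrying out many local shuffles, one after another. If $X$ is independent of $(Y,Z)$, each of these shuffles on its own gives a valid test, and their composition preserves the null distribution exactly. We ask how much validity survives the composition.

We show that $L$ composed rounds of shuffling have worst-case type I error exactly

$$\min\{1,\ (L!\,\alpha)^{1/L}\}$$

at nominal level $\alpha$, in the limit of many permuted samples. We also find the exact value for every finite number of permuted samples.

| Rounds $L$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\alpha=0.05$ | 0.05 | 0.316 | 0.669 | 1 | 1 |
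| $\alpha=0.01$ | 0.01 | 0.141 | 0.391 | 0.700 | 1 |

In Sec. A, we state the assumptions and relate them to earlier work. In Sec. B, we prove the bound and its sharpness. In Sec. C, we return to `mCMIkNN`, with its own statistic and a discrete two-dimensional $Z$. Without any confounding, its type I error can approach one on a fixed design, and it can be of order $1/\log(1/\alpha)$ on i.i.d. samples. Sec. D gives a summary and the limitations.

## A Composed Shuffles: Setting and Assumptions

In this section, we describe `mCMIkNN` and the class of tests to which it belongs.

**The test:** The data are rows $(x_i,y_i,z_i)_{i=1}^n$, and distances are taken in the maximum norm. The *list* of row $i$ contains all $j\ne i$ for which $\|z_j-z_i\|$ is at most the $k_{perm}$-th smallest such distance, ties included. A *sweep* runs through $i=1,\dots,n$ and uniformly shuffles the current $x$-entries in the list of $i$. The opposite convention amounts to reversing the rows.

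The statistic is the conditional mutual information estimator of [9]. Let $\rho_i$ be the distance from row $i$ to its $k_{CMI}$-th nearest neighbor in the joint space. Let $n_{W,i}$ count the other rows at distance at most $\rho_i$ in the coordinates $W$. Then

$$\hat I_n=\frac1n\sum_{i=1}^n\xi_i,\qquad \xi_i=\psi(n_{XYZ,i})-\psi(n_{XZ,i})-\psi(n_{YZ,i})+\psi(n_{Z,i}),$$

where $\psi$ is the digamma function. In [9], $\log$ replaces $\psi$ for rows with ties, and $\hat I_n$ is truncated at zero. Our proofs hold with or without these two conventions. The test compares $\hat I_n$ with its values after $M$ independent sweeps, each started at the data.

**Assumptions 1** *Let $S$ be a standard Borel space with probability measure $\mu$, and let $T:S\to\mathbb R$ be a statistic. We assume:*

- *(B1) The data $X_0$ have law $\mu$.*
- *(B2) A sweep is a Markov chain $X_0,\dots,X_L$ whose $j$-th round draws $X_j$ from $\Pi_j(X_{j-1},\cdot)$. Here $\Pi_j(x,\cdot)=\mu(\,\cdot\mid b_j=b_j(x))$ for a measurable map $b_j$ into a standard Borel space.*
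- *(B3) Given $X_0$, the copies $X^{(1)},\dots,X^{(M)}$ are the end points of independent sweeps started at $X_0$. The test rejects at level $\alpha\in(0,1)$ if*

$$p:=\frac{1+\sum_{m=1}^M\mathbb I\{T(X^{(m)})\ge T(X_0)\}}{1+M}\le\alpha .$$

We comment on each assumption in turn.

**(B1):** For `mCMIkNN`, $\mu$ is the law of the vector $x$ given $(y,z)$. We only consider null hypotheses under which every shuffle preserves $\mu$, such as $X\perp\!\!\!\perp(Y,Z)$. The errors below are therefore distinct from the hardness of conditional independence testing [11], which comes from the dependence of $X$ and $Y$ on $Z$.

**(B2):** Under such a null hypothesis, a uniform shuffle within the cells of a partition of the rows is a round. The map $b_j$ records the multiset of entries in each cell. The binned tests of [4,8] have $L=1$.

A sweep of `mCMIkNN` has $n$ rounds. Since disjoint shuffles commute, this number can be reduced to the length of the longest sequence $i_1<\dots<i_L$ whose consecutive lists overlap. A sweep of a Gibbs sampler with $L$ blocks also satisfies (B2).

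**(B3):** The copies are exchangeable with each other, but in general not with $X_0$. It is known that permutation tests can fail without a group structure [6,12], and Barber and Ramdas [1] give an extreme example with restricted permutations.

Besag and Clifford [3] restore validity by first running the chain backward, see also [2,10]. Averaging over such backward runs costs at most a factor of two [10], and [1] develops further guarantees without joint exchangeability. For a different test, which ranks the data within one trajectory of a reversible chain, Chikina, Frieze, and Pegden [5] prove the bound $\sqrt{2\alpha}$.

A sweep has no backward run and is in general not reversible. To our knowledge, its worst-case error has not been determined for any $L\ge2$.

**Notation:** We write

$$q(x)=\mathbb P\big(T(X_L)\ge T(x)\mid X_0=x\big),\qquad R(t)=\mathbb P\big(1+\mathrm{Binomial}(M,t)\le\alpha(1+M)\big).$$

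The function $R$ is continuous and non-increasing, and

$$\mathbb P(p\le\alpha)=\mathbb E\,R(q(X_0)).\tag{1}$$

As $M\to\infty$, $R(t)$ tends to one for $t<\alpha$ and to zero for $t>\alpha$. Throughout, $U$ is uniform on $[0,1]$.

## B Composed Shuffles: Proofs of the Worst-Case Error

In this section, we show that the least favorable law of $q(X_0)$ is that of $U^L/L!$. We prove the bound in Sec. B.1 and its sharpness in Sec. B.2.

### B.1 Proof of Theorem 1: Upper Bound

We bound $q$ from below by counting only the sweeps along which $T$ never decreases.

**Theorem 1 (Type I Error of $L$ Rounds).**
*Assume (B1)–(B3). Then $\mathbb P(q(X_0)\le t)\le(L!\,t)^{1/L}$ for all $t\ge0$, and*

$$\mathbb P(p\le\alpha)\le A_L(\alpha,M):=\int_0^1R\Big(\frac{u^L}{L!}\Big)\,du.\tag{2}$$

*Moreover, $A_L(\alpha,M)\to\min\{1,(L!\,\alpha)^{1/L}\}$ as $M\to\infty$.*

*Proof.* First, consider one round $\Pi$ with conditioning map $b$. For a measurable $g:S\to[0,1]$, put

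$$h(x)=\int\mathbb I\{T(x')\ge T(x)\}\,g(x')\,\Pi(x,dx').\tag{3}$$

A weighted form of the usual argument for p-values gives

$$\int_{\{h\le t\}}g\,d\mu\le t.\tag{4}$$

Indeed, condition on $b=\beta$, and let $\nu$ be the image under $T$ of the measure $g(x)\,\mu(dx\mid b=\beta)$. On $\{b=\beta\}$, we have $h(x)=\nu([T(x),\infty))$. The set $I=\{\tau:\nu([\tau,\infty))\le t\}$ is either empty or an increasing countable union of rays $[\tau,\infty)$ with $\tau\in I$. Hence $\nu(I)\le t$, and integrating over $\beta$ gives (4).

Next, put $h_0=1$. For $\ell=1,\dots,L$, define $h_\ell$ by (3) with $\Pi=\Pi_{L-\ell+1}$ and $g=h_{\ell-1}$. Thus $h_\ell(x)$ is the probability that $T$ never decreases during the last $\ell$ rounds when they are started at $x$. In particular, $h_L\le q$. We prove by induction that

$$\mu(h_\ell\le t)\le(\ell!\,t)^{1/\ell}.\tag{5}$$

For $\ell=1$, this is (4). Suppose that (5) holds for $\ell$, and let $B=\{h_{\ell+1}\le t\}$ and $a=\mu(B)$. By (4),

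$$t\ \ge\ \int_Bh_\ell\,d\mu=\int_0^\infty\mu(B\cap\{h_\ell>s\})\,ds\ \ge\ \int_0^\infty\big(a-(\ell!\,s)^{1/\ell}\big)_+\,ds=\frac{a^{\ell+1}}{(\ell+1)!}.$$

This is (5) for $\ell+1$.

Therefore, $q(X_0)$ is stochastically at least as large as $U^L/L!$. Since $R$ is non-increasing, (2) follows from (1). The limit in $M$ follows by dominated convergence. □

Note that if the law of the data is within total variation distance $\delta$ of $\mu$, the error is at most $A_L(\alpha,M)+\delta$. The argument also covers a two-block Gibbs sampler that runs for any number of steps.

**Corollary 1 (Two Alternating Rounds).**
*Assume (B1) and (B2), and suppose that the sweep alternates between two fixed rounds. Then $\mathbb P(q(X_0)\le t)\le\sqrt{2t}$ for every $L$.*

*Proof.* Repeating a round immediately does not change the law of its output. We may thus assume that $L$ is even and that rounds $2,\dots,L$ form a palindrome.

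Each round is reversible, and its input and output are i.i.d. given the value of its conditioning map. Hence $X_1$ and $X_L$ are i.i.d. given this value in the middle round of the palindrome. Put $g(x)=\mathbb P(T(X_L)\ge T(x)\mid X_1=x)$. For every measurable $B$, symmetry and Jensen's inequality give

$$\int_Bg\,d\mu\ge\tfrac12\,\mathbb P(X_1\in B,\ X_L\in B)\ge\tfrac12\,\mu(B)^2 .$$

Define $h$ by (3) with $\Pi=\Pi_1$. Then $h\le q$, and (4) yields $\mu(h\le t)^2\le2t$. □

### B.2 Proof of Theorem 2: Sharpness

The proof of Thm. 1 discards every sweep in which $T$ falls and later recovers, or rises by more than it later falls. We construct partitions for which no such sweep exists.

**Theorem 2 (Sharpness).**
*For every $L$, there is a sequence of finite sets $S$, each with its uniform measure, $L$ partitions as rounds, and a positive statistic $T$, along which $q(X_0)$ converges in distribution to $U^L/L!$.*

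*Consequently, $A_L(\alpha,M)$ is the supremum of the type I error for every $\alpha$ and $M$. This remains true if the data are restricted to i.i.d. real entries and the rounds to uniform shuffles within the cells of partitions of the rows.*

*Proof.* Fix an integer $K\ge2$, and put $a_j=(K+1)^{L-j}$ for $j=1,\dots,L$. Then

$$K\sum_{i>j}a_i=a_j-1.\tag{6}$$

For a large integer $N$, let

$$S=\{1,\dots,K\}\times\{1,\dots,N\}\times\{1,\dots,4^N\}.$$

We write states as $(u,\sigma,\tau)$ and set

$$T(u,\sigma,\tau)=\tau,\qquad e_j(u,\sigma,\tau)=\sigma+(a_1+\dots+a_j)\,u\quad(j=0,\dots,L).$$

The $j$-th partition consists of the level sets of

$$b_j=\big(e_{j-1},\ \tau-2^{e_j}\big).$$

First, we deal with the boundary of $S$. The values of $b_j$ and $u$ determine $\sigma$ and then $\tau$. Each cell therefore contains at most one state for each $u$. Put $D=(K+1)^L$. Changing $u$ while keeping $b_j$ fixed changes $\sigma$ by at most $D$. As long as $\sigma$ stays in $\{1,\dots,N\}$, it changes $\tau$ by an integer of absolute value at most $2^{N+D}$.

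Call a state *interior* if

$$LD<\sigma\le N-LD\quad\text{and}\quad L2^{N+D}<\tau\le4^N-L2^{N+D}.$$

The fraction of interior states tends to one as $N\to\infty$. A sweep from an interior state meets only cells with all $K$ states. Hence, writing $X_j=(u_j,\sigma_j,\tau_j)$, the variables $u_1,\dots,u_L$ are i.i.d. uniform on $\{1,\dots,K\}$.

Next, we compute the change of $T$ along such a sweep. Put $E_j=e_j(X_j)$ and $E_j'=e_j(X_{j-1})$. Round $j$ preserves $e_{j-1}$, and $e_j=e_{j-1}+a_ju$. Therefore,

$$E_j=E_{j-1}+a_ju_j,\qquad E_j'=E_{j-1}+a_ju_{j-1}.$$

Round $j$ also preserves $\tau-2^{e_j}$, so that

$$\tau_L-\tau_0=\sum_{j=1}^L\big(2^{E_j}-2^{E_j'}\big).\tag{7}$$

**Case 1:** Let $u_0\le u_1\le\dots\le u_L$. Then every term in (7) is non-negative, so $\tau_L\ge\tau_0$.

**Case 2:** Let $u_j<u_{j-1}$ for some $j$. By (6),

$$E_j'\ \ge\ E_j+a_j\ >\ E_j+\sum_{i>j}a_iu_i=E_L .$$

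As $E_1<\dots<E_L$ are integers, we have $\sum_i2^{E_i}<2^{E_L+1}\le2^{E_j'}$. Hence $\tau_L<\tau_0$.

For every interior starting state, we obtain

$$q(X_0)=\mathbb P(u_0\le u_1\le\dots\le u_L\mid u_0)=K^{-L}\binom{K-u_0+L}{L}.$$

Let $K\to\infty$, with $N$ growing fast enough that the interior fraction tends to one. Since $u_0$ is uniform, $q(X_0)$ converges in distribution to $U^L/L!$. By (1), the type I error tends to $A_L(\alpha,M)$.

Finally, index the rows of a sample by $S$ and let its entries be i.i.d. and continuous. Shuffle them within the cells of the $L$ partitions in turn. As the statistic, use the value of $T$ at the row that holds the largest entry. This row is initially uniform and follows the chain above, so the law of $q$ is the same. □

Note that a non-decreasing correction $\varphi(q)$ is therefore a valid p-value for all sweeps of $L$ rounds if and only if $\varphi(t)\ge\min\{1,(L!\,t)^{1/L}\}$ for all $t\in[0,1]$.

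Further, randomizing the order of the rounds does not improve the exponent $1/L$. Let $S=\{0,\dots,L\}$ have weights proportional to $\delta,1-\delta,\dots,1-\delta$. Let round $j$ resample within $\{0,j\}$ and fix the other states, and let $T$ be the indicator of state $0$. A chain that leaves $0$ cannot return during the sweep. Thus $q(0)=\delta^L$ in every order, while $\mu(\{0\})\ge\delta/L$.

## C `mCMIkNN`: Type I Errors without Confounding

In this section, we realize these effects with the lists and the statistic of `mCMIkNN`. As in [7], we assume that $k_{CMI}$ and $k_{perm}$ tend to infinity and are $o(n)$. We fix $M$ and $\alpha\in[\frac1{1+M},1)$.

Our examples take finitely many integer values and have $X\perp\!\!\!\perp(Y,Z)$. They satisfy the distributional assumptions (A1) and (A2) of [7] and contain no continuous variable to be normalized.

### C.1 A Discrete Design

For an integer $J$ and $s=1,\dots,J$, define the points

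$$v_0=(0,0),\qquad v_s=(2J+2s,\ 2J-2s),\qquad r_s=(J+s,\ J-3s).$$

We consider samples in which every $z_i$ is one of these points, $x_i\in\{0,1\}$, and $y_i$ is an integer.

The $N_s$ rows with $z_i=v_s$ form *stratum* $s$. Its *core* consists of the $g_s$ rows that also have $y_i=0$. Rows at the points $r_s$ are *rare*. An entry $x_i=1$ is a *mark*, and $m_s$ is the number of marks in stratum $s$.

**Lemma 1 (Lists and Statistic).**

*(a) Suppose that each stratum has more than $k_{perm}$ rows and that fewer than $k_{perm}$ rows are rare. Then the list of a row in a stratum is the rest of that stratum. The list of a row at $r_s$ consists of strata $0$ and $s$, together with some rare rows.*

*(b) Suppose that every non-empty core has more than $k_{CMI}$ rows and contains no mark. Suppose also that every row outside the cores has a $y$-value shared by no other row. Then*

$$n\hat I_n=\sum_{s:\,g_s>0}g_s\big[\psi(N_s-1)-\psi(N_s-1-m_s)\big].\tag{8}$$

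*Proof.* For (a), direct calculation gives

$$\|r_s-v_0\|=J+s,\qquad\|r_s-v_{s'}\|=J+s+2|s-s'|\quad(1\le s,s'\le J).$$

Only rare rows can be closer to $r_s$ than $J+s$. The list radius at $r_s$ is therefore exactly $J+s$. Within a stratum, the list radius is zero.

For (b), a row outside the cores has $\rho_i\ge1$. The restriction on $x$ is then vacuous, so $n_{XYZ,i}=n_{YZ,i}$ and $n_{XZ,i}=n_{Z,i}$. This gives $\xi_i=0$. A row in the core of stratum $s$ has $\rho_i=0$ and

$$n_{XYZ,i}=n_{YZ,i}=g_s-1,\qquad n_{Z,i}=N_s-1,\qquad n_{XZ,i}=N_s-1-m_s .$$

Summing over the rows gives (8). □

Note that (8) is non-negative, so truncation has no effect. If $J$ is fixed, all $N_s$ are of order $n$, and there are at most $\log n$ marks, then with either $\psi$ or $\log$,

$$n\hat I_n=\sum_s\frac{g_s}{N_s}\,m_s+o(1).\tag{9}$$

Thus the rare rows determine how the marks move, and the cores assign a score to each stratum.

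### C.2 Proof of Theorem 3: Fixed Designs

We first treat $(y,z)$, including the order of the rows, as given.

**Theorem 3 (Type I Error of `mCMIkNN` on Fixed Designs).**
*For every $\epsilon>0$, there is a $\lambda>0$ such that the following holds for all sufficiently large $n$. There are $(y_i,z_i)\in\mathbb Z\times\mathbb Z^2$, $i=1,\dots,n$, for which `mCMIkNN` rejects with probability at least $1-\epsilon$ when the $x_i$ are i.i.d. $\mathrm{Bernoulli}(\lambda/n)$.*

*Proof.* Choose $\lambda$ and then $\delta\in(0,1)$ with $e^{-\lambda}+3\lambda M\delta<\epsilon$. The mean of $U^L/L!$ is $1/(L+1)!$. For large $L$, Thm. 2 therefore provides a set $S=\{1,\dots,J\}$, partitions, and a positive statistic $T$ with

$$\mathbb P\big(T(X_L)<T(X_0)\big)>1-\delta.\tag{10}$$

First, we replace the partitions by operations available in Lemma 1(a). Give each state of $S$ weight one, and add a state $0$ of weight $\eta>0$. The operation *merge $s$* redraws a state in $\{0,s\}$ from $\{0,s\}$ in proportion to the weights, and it fixes all other states.

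For a cell $C$, perform merge $s$ once for each $s\in C$. This kernel preserves the weights and is irreducible and aperiodic on $C\cup\{0\}$. Its powers therefore converge to resampling within $C\cup\{0\}$. For a starting state in $C$, this limit tends to uniform resampling within $C$ as $\eta\to0$.

Treat all cells in this way, partition after partition, with $\eta$ small and then sufficiently many repetitions. By (10), we obtain a finite sequence of merges $s_1,\dots,s_W$ with the following property. When started from the normalized weights, the chain begins and ends in $S$ and strictly decreases $T$ with probability greater than $1-\delta$.

Next, we define the design. Put $z_i=r_{s_i}$ for $i\le W$. Divide the remaining rows among the strata in proportion to the weights, up to rounding. Put $f_0=0$ and $f_s=\delta\,T(s)/\max T$ for $s\ge1$. Give stratum $s$ a core of $\lfloor f_sN_s\rfloor$ rows, and put $y_i=i$ outside the cores. The size conditions of Lemma 1 hold for large $n$.

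Follow the entry that starts in a uniformly chosen row through one sweep. It visits a rare row with probability $O(1/n)$. By Lemma 1(a), the law of its initial and final strata is within $o(1)$ of that of the chain of merges. Its initial and final rows are both uniform, so each lies in a core with probability at most $\delta$.

Call the entry *good* if it begins and ends in a stratum, outside the cores, and $f$ strictly decreases. It is good with probability at least $1-3\delta-o(1)$.

The permutations are independent of $x$, and the expected number of marks is $\lambda$. Hence, with probability at least $1-e^{-\lambda}-3\lambda M\delta-o(1)$, there are between $1$ and $\log n$ marks, and each is good in all $M$ sweeps. On this event, (9) gives

$$n\hat I_n-n\hat I_n^{(m)}\ \ge\ \min\{f_s-f_{s'}:f_s>f_{s'}\}-o(1)\ >\ 0$$

for the statistic $\hat I_n^{(m)}$ of every permuted sample. Therefore $p=1/(1+M)\le\alpha$. □

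### C.3 Proof of Theorem 4: I.i.d. Samples

For i.i.d. rows, the shuffles occur in a random order on which $\hat I_n$ does not depend. This limits the error, but it gives no bound of the form $C\alpha^\gamma$ with $\gamma>0$ that holds for all $M$.

**Theorem 4 (Type I Error of `mCMIkNN` on I.i.d. Samples).**
*Let $\mathcal E_n$ be the supremum of the rejection probability on $n$ i.i.d. rows, over all laws with $X\perp\!\!\!\perp(Y,Z)$. Then $\mathcal E_n\le\frac1{2(1-\alpha)}$ for every $n$, and*

$$\liminf_{n\to\infty}\mathcal E_n\ \ge\ \sup_{c>0}\frac{R(e^{-c})}{e\,(1+c)}.\tag{11}$$

*The right-hand side tends to $1/\big(e\,(1+\log(1/\alpha))\big)$ as $M\to\infty$. The lower bound already holds for finitely supported laws with binary $X$ and two-dimensional $Z$.*

*Proof.* First, we prove the upper bound. Given $(y,z)$, every shuffle is reversible with respect to the law of $x$. Interchanging the data and one permuted sample thus gives the joint law of the data and the result of a sweep in the opposite order.

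Reversing the row labels turns that sweep into the usual one. It preserves the law of the data and does not change the statistic. Hence $(\hat I_n,\hat I_n^{(1)})$ is an exchangeable pair, and $\mathbb P(\hat I_n^{(1)}\ge\hat I_n)\ge\frac12$. This gives $\mathbb E(1-p)\le\frac12$, and Markov's inequality yields the bound.

Next, we prove (11). Fix $c>0$ and a small $\eta>0$, and put $\lambda=1/(1+c)$ and $J=\lceil c/\eta^3\rceil$. We define the law as follows.

- Each $r_s$ has probability $\eta^2/n$. The remaining mass of $Z$ is divided among $v_0,v_1,\dots,v_J$ in the ratio $1:\eta:\dots:\eta$.
- Given $Z=v_0$, we set $Y=0$ with probability $\eta$. In all other cases, $Y$ is uniform on $\{1,\dots,n^3\}$.
- Independently of $(Y,Z)$, $X$ is Bernoulli with parameter $\lambda/(n\,\mathbb P(Z=v_0))$.

We let $n\to\infty$ and then $\eta\to0$. As $n\to\infty$, the conditions of Lemma 1 on the sizes and the $y$-values hold with probability tending to one. Also, $N_s/N_0\to\eta$ in probability for $s\ge1$, and the multiplicities of the points $r_s$ converge to independent $\mathrm{Poisson}(\eta^2)$ variables.

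Call stratum $s\ge1$ *active* if $r_s$ occurs in the sample, and let $W$ be the number of active strata. In the limit $n\to\infty$, both the probability that some $r_s$ occurs twice and the variance of $\eta W$ are at most $J\eta^4$. This tends to zero with $\eta$, while the mean of $\eta W$ tends to $c$.

Let $G$ be the event that no $r_s$ occurs twice, no mark lies in an active stratum or a rare row, and stratum $0$ contains exactly one mark, which is outside its core. The numbers of marks in stratum $0$ and in the active strata converge to independent Poisson variables with means $\lambda$ and $\lambda c$. Therefore,

$$\mathbb P(G)\to\lambda e^{-\lambda(1+c)}=\frac1{e\,(1+c)}.$$

On $G$, (8) gives $\hat I_n>0$. During a sweep, marks in inactive strata stay there. Apart from an event of probability $o(1)$, the mark from stratum $0$ visits no rare row. Once it enters an active stratum, it cannot leave, because that stratum is merged only once.

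Given the data, the probability that this mark ends in stratum $0$ is thus $(1+\eta)^{-W}+o(1)$, which tends to $e^{-c}$ in probability. If it ends elsewhere, (8) gives $\hat I_n^{(m)}=0$, since only stratum $0$ has a core.

The sweeps are conditionally independent and $R$ is continuous. On $G$, the conditional rejection probability is hence at least $R(e^{-c})$ in the limit, which proves (11). The limit in $M$ follows from the behavior of $R$ stated after (1). □

For example, the values $\alpha=0.01$ and $M=1000$ are used in [7]. Choosing $e^{-c}=0.005$ in (11) gives a worst-case error above $0.056$.

Note that the proof of Thm. 1 in [7, Appendix B.1] asserts a finite-sample bound: the error is at most $\alpha$ plus the total variation distance between the conditional laws of the original and the permuted entries. This distance is zero in Thms. 3 and 4, so that bound does not hold. Its derivation needs exchangeability of the copies together with the data.

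## D Summary and Limitations

**Summary:** For $L$ composed rounds, the least favorable law of the ideal p-value $q$ is that of $U^L/L!$. This determines the worst-case type I error for every level and every number of permuted samples. At $\alpha=0.05$, four rounds can already cause nearly certain rejection.

In `mCMIkNN`, such errors can arise from rare values of a discrete conditioning variable. The construction of Besag and Clifford [3] removes them at the cost of one extra sweep: run the shuffles once in the opposite order, and start all $M$ sweeps from the result.

**Limitations:** The examples are worst cases and do not show that `mCMIkNN` is poorly calibrated on typical data. The laws in Sec. C depend on $n$, so we make no claim about the limiting error for one fixed law. The value in Thms. 1 and 2 is exact, but the two bounds in Thm. 4 do not match. We do not know whether the worst-case error on i.i.d. samples tends to zero with $\alpha$ uniformly in $n$.
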